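# Testing versus Estimation for Natural Properties of Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a property of Boolean functions *natural* if the distance to it, under the uniform distribution on $\{0,1\}^n$, is unchanged by permuting variables, negating variables, and adding irrelevant variables. Halfspaces, juntas and low-degree polynomials over $\mathbf F_2$ are examples. We prove that if a natural property can be tested with a number of queries independent of $n$, then the distance to it can be estimated, to any fixed additive error, with a number of queries independent of $n$. We also characterize the testable natural properties, and show that distance estimation extends to any fixed pointwise combination of them. Our query bounds come from compactness and are not explicit.

These results rest on a transfer theorem. Suppose two functions of many variables behave almost identically on tuples of correlated random inputs. Then any additional labeling of the first cube can be imitated on the second, with almost the same joint behavior. The proof describes limits of arbitrary Boolean functions in terms of single bits, Gaussian polynomials, and a tower of compact abelian groups.

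## 1 Introduction

A *property* $\mathcal P$ is a set of functions $f:\{0,1\}^n\to\Sigma$, where $n$ varies and $\Sigma$ is a fixed finite set, usually $\{0,1\}$. We write $\mathrm{dist}(f,\mathcal P)$ for the least fraction of values that must be changed to put $f$ in $\mathcal P$, or 1 if this is impossible. The property is *testable* if, for every $\epsilon>0$, its members can be distinguished from functions at distance at least $\epsilon$ using a number of queries independent of $n$. It is *estimable* if, for every $\epsilon$, the distance can be approximated to within $\pm\epsilon$ using a number of queries independent of $n$. Algorithms may be adaptive and may err with probability $1/3$. Estimability is equivalent to tolerant testability [PRR06].

Matulef, O'Donnell, Rubinfeld and Servedio [MORS07] proved that halfspaces are testable. Their tester cannot afford to find the halfspace. It measures how $f$ behaves on correlated random inputs, and structural theorems convert these measurements into the existence of a nearby halfspace. We ask what such measurements reveal about an arbitrary function. The answer is that they determine its distance to every testable property with the basic symmetries of halfspaces.

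**Our Results.** A property is *natural* if $\mathrm{dist}(f,\mathcal P)$ does not change when we permute the variables of $f$, negate some of them, or add an irrelevant variable. Every class closed under these operations and under fixing variables is natural. So are some other classes, such as the balanced functions.

Let $\nu$ be a distribution on $\{0,1\}^q$ that is invariant under complementing all $q$ bits. A *$\nu$-sample* consists of the rows $x^1,\dots,x^q$ of a $q\times n$ matrix whose columns are drawn independently from $\nu$. Let $\mathrm{stat}_\nu(f)$ be the distribution of $(f(x^1),\dots,f(x^q))$. Enumerate the rational $\nu$, for all $q$, as $\nu_1,\nu_2,\dots$, and put

$$\Delta(f,f')=\sum_j2^{-j}\,d_{TV}\big(\mathrm{stat}_{\nu_j}(f),\mathrm{stat}_{\nu_j}(f')\big).$$

Here $f$ and $f'$ may have different numbers of variables.

A *minor* of $f$ is obtained by substituting a literal for each variable, with repetitions and unused variables allowed. We call $\mathcal P$ *weakly minor-closed* if for every $\epsilon$ there are $\delta,n_0$ with the following property. If $h$ is a minor of $f\in\mathcal P$, both have at least $n_0$ variables, and $\Delta(h,f)\le\delta$, then $\mathrm{dist}(h,\mathcal P)\le\epsilon$.

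**Theorem 1 (Main result).** *For a natural property $\mathcal P$, the following are equivalent:*

1. *$\mathcal P$ is testable.*
2. *$\mathcal P$ is estimable.*
3. *$\mathcal P$ is weakly minor-closed.*

A tester is *oblivious* if it chooses $\nu$ and an acceptance rule at random, independently of $n$, and then queries one $\nu$-sample. It need only be correct for $n\ge n_0(\epsilon)$. Every testable natural property has such a tester (Lemma 22). The next result needs no further symmetry assumption.

**Theorem 2.** *Let $\mathcal Q$ be a property of $\Sigma'$-valued functions that has an oblivious tester, and let $\phi:\Sigma'\to\Sigma$. Then $\{\phi\circ g:g\in\mathcal Q\}$ is estimable. In particular, if $\mathcal P_1,\dots,\mathcal P_r$ are natural and testable and $\phi$ is fixed, then $\{\phi(f_1,\dots,f_r):f_j\in\mathcal P_j\}$ is estimable.*

Thus an auxiliary proof written on the same cube does not enlarge what oblivious testers can test. For example, [MORS07] and [AKKLR05] now imply that one can estimate the distance to the XORs of a halfspace with a cubic polynomial over $\mathbf F_2$.

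All these statements concern query complexity. The bounds are not explicit, and the estimator uses a finite table that depends on the property and on $\epsilon$.

**Characterizations and Techniques.** Two structural theorems underlie the results. In both, the finite alphabets are fixed.

**Theorem 3 (Transfer).** *For every $\epsilon$ there are $\delta,n_0$ such that the following holds. Suppose $f$ has at least $n_0$ variables and $\Delta(f,f')\le\delta$. Then for every $g'$ on the cube of $f'$ there is a $g$ on the cube of $f$ with $\Delta((f,g),(f',g'))\le\epsilon$.*

**Theorem 4 (Realization).** *For every class $\mathcal F$ and every $\epsilon$ there are $\delta,n_0$ such that the following holds. Suppose $f$ has at least $n_0$ variables and $\Delta(f,f')\le\delta$ for some $f'\in\mathcal F$. Then $f$ is $\epsilon$-close to a minor of some $f''\in\mathcal F$ with $\Delta(f,f'')\le\epsilon$.*

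To see why transfer gives estimation, let $g'$ be the member of $\mathcal P$ nearest to $f'$. Its imitation $g$ passes the tester, so $g$ is close to $\mathcal P$. Also $g$ is about as close to $f$ as $g'$ is to $f'$.

We prove both theorems in a limit of cubes. The noise-stable part of a limit is generated by bits and Gaussians, much as a halfspace in [MORS07] splits into influential variables and a regular part. Above it lie algebraic layers, such as linear forms modulo 3, and what remains behaves like independent noise. The main difficulty is that the algebraic layers are first visible only at very small noise rates, on subcubes, and on part of the space. Sections 5 and 6.1 turn this local information into maps defined on the whole cube.

**Related Work.** Some hypothesis is needed in Theorem 1, since Fischer and Fortnow [FF06] constructed testable properties that are not tolerantly testable.

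For dense graphs, Fischer and Newman [FN07] proved that testing implies estimation, and characterizations of testability appear in [AFNS09, LS10]. Our third condition is modeled on that of Lovász and Szegedy [LS10]. Theorems 2 and 3 are analogues of results of Lovász and Vesztergombi [LV13]. Theorem 4 plays the role of the graph removal theorem of Alon and Shapira [AS08].

For functions, the closest result is due to Hatami and Lovett [HL13], who proved that testable affine-invariant properties are estimable. Yoshida [Yos14] characterized those properties. Affine invariance excludes halfspaces and juntas. Blais, Weinstein and Yoshida [BWY15] raise the problem of characterizing testability under invariance by relabeling of variables alone. Theorem 1 answers it for natural properties.

Our main external tool is the Candela–Szegedy structure theorem for cubic couplings [CS18]. They applied it to ultraproducts in [CS19]. The towers follow Host and Kra [HK05], and the limit approach to testing follows [ES12, AT10]. The degree-one case of Theorem 13 is closely related to inverse theorems of Bhangale, Khot, Liu and Minzer, surveyed in [Min26].

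**Outline of the Paper.** Section 2 sets up notation, and Section 3 compares statistics at different noise rates. Section 4 treats noise-stable functions and Section 5 treats approximate polynomials. Section 6 proves the limit versions of Theorems 3 and 4. Section 7 returns to finite cubes and gives the estimator. Quoted results are stated in Appendix A.

## 2 Notation and Preliminaries

**Projections and boxes.** A *projection* $M:\{0,1\}^k\to\{0,1\}^n$ is a map each of whose output coordinates is a literal or a constant.

A *random projection* has positive parameters $\pi_0,\dots,\pi_k$ summing to 1. Choose $x$ uniformly, and give each coordinate the label $l$ with probability $\pi_l$, independently. Then $M(v)$ is $x$ flipped on the coordinates whose label $l\ge1$ has $v_l=1$.

A *random $k$-box* has positive *rates* $t_1,\dots,t_k$ with sum at most 1. Choose disjoint blocks $B=(B_1,\dots,B_k)$ by placing each coordinate in $B_l$ with probability $t_l$, and choose uniform strings $a,b$. Then $M(v)$ equals $b$ on $\bigcup_{v_l=1}B_l$ and $a$ elsewhere. This is the random projection with $\pi_l=t_l/2$. The box is *even* if all rates are $1/k$. Composing a random box with a fixed injective projection gives a random box.

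For a set $T$ of coordinates, $\mathbf E_T$ averages over those coordinates. Averaging $\mathbf E_T$ over a random $T$ of rate $t$ gives the noise operator $N_t$, which multiplies Fourier level $d$ by $(1-t)^d$.

The *box norm* is defined by $\|g\|_B^{2^k}=\mathbf E_{a,b}\prod_vg(M(v))$, with complex conjugation at odd vertices. For each $l$ this expression has the form $\mathbf E|\mathbf E_{B_l}G|^2$. It is therefore nonnegative and does not increase when a block grows. Repeated Cauchy–Schwarz gives

$$\Big|\mathbf E\,g\prod_{l}h_l\Big|\le\|g\|_B\qquad\text{if }|h_l|\le1\text{ and }h_l\text{ ignores }B_l.\tag{1}$$

**Polynomials.** Compact groups are abelian and metrizable, and $|a|$ denotes invariant distance to 0. Write $\mathbf T=\mathbf R/\mathbf Z$, $e(a)=e^{2\pi ia}$, and $\omega(a)=1-\cos2\pi a=\Theta(|a|^2)$.

A polynomial of degree at most $d$ with values in a group $A$ is a map $\sum_{|U|\le d}P_U\prod_{j\in U}x_j$ with $P_U\in A$. For $c:\{0,1\}^k\to A$, put $\partial c=\sum_v(-1)^{|v|}c(v)$. A map has degree at most $d$ exactly when $\partial$ vanishes on its $(d+1)$-faces. The values of such a map on $\{v:|v|\le d\}$ can be prescribed freely and determine it. Projections do not increase degree.

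**Limit cubes.** Fix a nonprincipal ultrafilter. "Most $m$" means a set of indices in it. A *limit cube* $X$ is an ultraproduct of cubes $\{0,1\}^{n_m}$ with $n_m\to\infty$, equipped with Loeb measure $\mu$. Objects given by a sequence of objects on the finite cubes are *internal*. Auxiliary random choices are also made at each finite level. Box dimensions and rates do not depend on $m$.

An *observable* is a measurable map $\Theta$ from $X$ to a compact metric space, up to null sets. We compactify $\mathbf R$ when necessary. Every observable is the limit of some sequence $\Theta_m$, and Fubini's theorem holds for Loeb measures; see [Kei84, ES12].

The *law* of $\Theta$ is the collection of distributions of $\Theta\circ M$, over all random boxes $M$. We write $\Theta\sim\Theta'$ for equality of laws, possibly on different limit cubes. A bounded function $g$ is *$k$-uniform* if $\mathbf E\|g\|_B^{2^k}=0$ for all choices of $k$ rates.

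As $t\to0$, the operators $N_t$ on $L^2(X)$ increase to a strong limit. It is an orthogonal projection, because $N_sN_t=N_{s+t-st}$. Its range consists of the functions whose mean square change under rate-$t$ noise tends to zero. This range is closed under Lipschitz operations, so it equals $L^2(\mathcal S)$ for a $\sigma$-algebra $\mathcal S$. We call $\mathcal S$-measurable sets and functions *stable*. Expanding the square shows that, as the rate of $T$ tends to zero,

$$\mathbf E_Tg\longrightarrow\mathbf E[g\mid\mathcal S]\quad\text{in }L^2(x,T).\tag{2}$$

## 3 Tools for Comparing Statistics at Different Rates

### 3.1 Changing the rates.

Call $\nu$ *proper* if it gives positive probability to the constant columns.

**Lemma 5.** *(a) For a $\nu$-sample and $|g_r|\le1$, the quantity $\mathbf E\prod_rg_r(x^r)$ is continuous in $\nu$ among distributions with a given support, uniformly in $n$ and the $g_r$.*

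*(b) Observables with the same law have the same distribution on every random projection, and on $\nu$-samples for every proper $\nu$.*

*Proof.* The support of $\nu$ consists of complementary pairs of columns. Move mass between two pairs, of masses $w$ and $w'$, keeping $w+w'$ fixed. Condition on the set $U$ of coordinates that use these pairs, and on all other columns. On $U$, every row is one of $y,\bar y,y',\bar y'$, where $y,y'$ are uniform strings with correlation $\rho=(w-w')/(w+w')$.

By Plancherel, the expectation is $\sum_ja_j\rho^j$ with $\sum|a_j|\le1$. Such series are equicontinuous on compact subsets of $(-1,1)$, and their limits are analytic there. Finitely many moves give (a).

For (b), boxes cover all parameters with $\pi_0\ge1/2$. Starting from small $\pi_1,\dots,\pi_k$, raise them one at a time at the expense of $\pi_0$, and use analytic continuation. Finally, a proper $\nu$-sample is a list of vertices of a random projection, with one label for each complementary pair. □

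Let $L_k:\{0,1\}^k\to\{0,1\}^n$ be the random projection with all parameters equal to $1/(k+1)$.

**Lemma 6.** *Fix the dimension and rates of a box, and let $|g_v|\le1$. As $k\to\infty$, the average of $\prod_vg_v(L_k(M(v)))$ over boxes in $\{0,1\}^k$ converges in $L^2$ to the average of $\prod_vg_v(M(v))$ over boxes in $\{0,1\}^n$. The convergence is uniform in $n$ and the $g_v$.*

*Proof.* Draw two independent boxes $M,M'$ in $\{0,1\}^k$ and fix them. Each coordinate of $L_k\circ M$ is described by a bit and a label, and likewise for $L_k\circ M'$. These pairs of descriptions are i.i.d. across coordinates. By the law of large numbers, their common distribution tends in probability to the product of two copies of $\text{uniform}\times\pi$.

Its maximal correlation thus tends to zero. By Fact A2, so does the covariance of the two products. By Lemma 5, each product has asymptotically the required mean. This gives the first and second moments. □

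### 3.2 Small rates.

**Lemma 7.** *Let the $g_v$ be bounded real functions on $X$.*

*(a) Let $\Psi$ be a finite linear combination of products $\prod_vg_v(M(v))$ over a box with rates $t$. Let $T$ be a further disjoint block, of rate $\tau$, and put $q(t,\tau)=\mathbf E|\mathbf E_T\Psi|^2$. If each rate in $t$ is either fixed or tends to zero, and $\tau,\tau'\to0$, then $q(t,\tau)-q(t,\tau')\to0$.*

*(b) As all rates tend to zero, $D_B(a)=\mathbf E_b\prod_{v\ne0}g_v(M(v))$ converges in $L^2(a,B)$ to a function $D(a)$, called the dual function.*

*(c) For an observable $\Theta$, let $\lambda^k_{x,B}$ be the distribution of $\Theta\circ M$, given the blocks and given that $a=x$ outside them. As the rates tend to zero, it converges weakly, in probability, to a measure $\lambda^k_x$ that is a stable function of $x$. Let $\lambda^0_x$ be the distribution of $\Theta$ given $\mathcal S$. These measures are consistent under injective projections, and $\lambda^1_x=\lambda^0_x\times\lambda^0_x$.*

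*Proof.* (a) For $\tau<\tau'$, couple the blocks so that $T\subset T'$. The difference is then $\mathbf E|\mathbf E_T\Psi-\mathbf E_{T'}\Psi|^2$. So it suffices to treat single products.

List the functions involved as $h_1,\dots,h_r$, and let $K(x,y)=\sum_jh_j(x)h_j(y)$. Summing $q$ over all assignments of these functions to the vertices gives

$$\Phi(t,\tau)=\mathbf E\prod_vK(M(v,0),M(v,1)),$$

where $T$ is the last block of $M$. In each direction, the integrand is the product of one function on two opposite faces, or a sum of such products. Hence $\Phi$ is nonincreasing in every rate, as for box norms. It is bounded, so it has a joint limit as the chosen rates tend to zero. Thus $\Phi(t,\tau)-\Phi(t,\tau')\to0$, and each of its nonnegative summands tends to zero.

(b) Take $2k$ disjoint blocks $B,B'$ with arbitrary small rates. Averaging $b$ on $B_l$ applies $\mathbf E_{B_l}$ to the product on the face $v_l=1$. The remaining factors do not involve $B_l$. By (a), this operator may be replaced first by $\mathbf E_{B_l\cup B'_l}$ and then by $\mathbf E_{B'_l}$, with $L^2$ error $o(1)$. Doing so for each $l$ gives $\|D_B-D_{B'}\|_2\to0$.

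If both total rates are at most $1/4$, the labels of one coordinate in $B$ and $B'$ have maximal correlation at most $1/3$. By Fact A2, the same holds for $B$ and $B'$. Consequently the variance of $D_B(a)$ over $B$ tends to zero on average, and its mean over $B$ is Cauchy in $L^2(a)$.

(c) Take $g_v=\phi_v(\Theta)$ with $\phi_v$ continuous. The integral of $\prod_v\phi_v$ against $\lambda^k_{x,B}$ is $\mathbf E_{\bigcup B_l}[g_0D_B](x)$. By (b) and (2), it tends to $\mathbf E[g_0D\mid\mathcal S](x)$. Such products determine weak convergence.

A marginal of $\lambda^k_{x,B}$ along an injective projection is an average of measures $\lambda^l_{x',B'}$. Here $B'$ consists of unions of blocks, and $x'$ is $x$ resampled on the unused blocks. Stability gives consistency, with (2) covering $l=0$. Finally, every $\lambda^1_{x,B}$ is a product measure. □

We call the $\lambda_x^k$ the *local laws* of $\Theta$, and write $\langle\,\cdot\,\rangle^k_x$ for expectation under them.

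## 4 The Structure of Noise-Stable Functions

Let $\mathcal H_d\subset L^2(X)$ consist of the limits of real polynomials of bounded norm supported on Fourier level $d$. Hypercontractivity shows that inner products pass to the limit, so $\mathcal H_d$ is a Hilbert space. These spaces generate $\mathcal S$, since $N_tg$ is approximated by its low Fourier levels.

Call $Q\in\mathcal H_1$ *regular* if it is orthogonal to $(-1)^{x_j}$ for every coordinate $j$. For $d\ge2$, call $Q\in\mathcal H_d$ *regular* if it is orthogonal to all products $Q'Q''$ with $Q'\in\mathcal H_r$, $Q''\in\mathcal H_{d-r}$ and $0<r<d$. This is the limit form of the eigenregularity of De and Servedio [DS14]. A *regular family* consists of literals on distinct coordinates together with orthonormal regular polynomials.

**Lemma 8.** *(a) Every regular family extends to a possibly uncountable one that generates $\mathcal S$.*

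*(b) On a random projection, the members of a regular family give independent random functions. A literal gives a random literal or constant. A polynomial of degree $d$ gives a centered Gaussian process with covariance $(1-2\sum_{l:v_l\ne v'_l}\pi_l)^d$. On an even box, this Gaussian distribution is equivalent to Lebesgue measure on the real polynomials of degree at most $d$.*

*(c) A level-$d$ polynomial with i.i.d. centered Gaussian coefficients of total variance 1 is almost surely regular, of norm 1, and orthogonal to any given member of $\mathcal H_d$.*

*Proof.* (a) Take one literal for every coordinate, and an orthonormal basis of the regular polynomials of each degree. For $d\ge2$, the orthogonal complement of the regular polynomials is the closed span of the level-$d$ parts of products $Q'Q''$. Each such part is $Q'Q''$ minus polynomials of lower degree. Now induct on $d$.

(b) Write $Q_m$ as a symmetric tensor vanishing on diagonals. For $d\ge2$, regularity says that each flattening $F$ into a matrix has operator norm tending to zero. Then the contraction norms $\|FF^{\mathsf T}\|_{\rm Frob}$ and the largest influence tend to zero. For $d=1$ the statement about influences is the definition.

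These facts survive flipping variables. So, given the labels, Fact A4 shows that the polynomial values are jointly Gaussian. Their covariances are

$$\sum_U\widehat Q(U)\widehat{Q'}(U)(-1)^{|U\cap J|},$$

where $J$ is the set flipped between $v$ and $v'$. The mean of this sum is $\mathbf E[QQ']$ times the stated expression. By Efron–Stein, its variance is $O(\sum_j\mathrm{Inf}_j(Q)\mathrm{Inf}_j(Q'))\to0$. Conditioning on finitely many coordinates does not affect the limit, which gives independence from the literals.

On an even $k$-box the covariance is $\big(\frac12+\frac1{2k}\sum_l(-1)^{v_l+v'_l}\big)^d$. Its Fourier coefficients are positive at levels up to $d$ and zero above.

(c) Expanding $\mathbf E\|FF^{\mathsf T}\|_{\rm Frob}^2$ gives $n^{2d}$ terms of size $O(n^{-2d})$. A term vanishes unless two of its indices coincide, so the sum is $O(1/n)$. The other assertions, and the case $d=1$, follow from second and fourth moments. □

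## 5 The Structure of Approximate Polynomials

### 5.1 Two theorems about group-valued functions.

The first theorem concerns functions that pass a degree test on the whole cube. Its proof combines a local estimate with induction on the dimension, in the manner of [BKSSZ10]. Fix $0<\tau\le1/(d+1)$. For $H:\{0,1\}^n\to\mathbf T$, let $\mathrm{Rej}_d(H)=\mathbf E\,\omega(\partial(H\circ M))$, where $M$ is a $(d+1)$-box with all rates $\tau$.

**Theorem 9.** *The following hold with constants independent of $n$.*

*(a) If $H$ takes values in a closed subgroup $A\le\mathbf T$, then some $A$-valued polynomial $P$ of degree at most $d$ satisfies $\mathbf E|H-P|^2\le C(A,d,\tau)\,\mathrm{Rej}_d(H)$.*

*(b) There is $\eta_0(d)>0$ such that every $\mathbf T$-valued $P$ of degree at most $d$ with $\mathbf E|P|^2\le\eta_0$ satisfies $\sum_{|U|=d}|P_U|^2\le1$.*

*(c) For every compact group $A$ and every $\epsilon$ there is $\delta$ such that, for $A$-valued $H$, the bound $\mathbf E|\partial(H\circ M)|\le\delta$ implies $\mathbf E|H-P|<\epsilon$ for some $P$ of degree at most $d$.*

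*Proof.* Let $F$ be real-valued with $|F|\le1/2$, and put $\sigma=\partial(F\circ M)$. By orthogonality,

$$\mathbf E\sigma^2=2^{d+1}\sum_U\widehat F(U)^2\Pr[U\text{ meets every block}]\ge c\|F^{>d}\|_2^2.$$

If $|\sigma|\le3/4$, then $\sigma$ is at distance at least $|\sigma|/3$ from $\mathbf Z$. Otherwise, at least two vertices of the box lie in $\{|F|\ge2^{-d-3}\}$. This set has measure $O(\|F\|_2^2)$. Small-set expansion (Fact A1) therefore gives $\kappa>0$ such that

$$\|F^{>d}\|_2^2\le C\big(\mathrm{Rej}_d(F\bmod1)+\|F\|_2^{2+2\kappa}\big).\tag{3}$$

For (b), let $F$ be the lift of $P$ to $[-1/2,1/2]$. By (3), subtracting $F^{\le d}\bmod1$ at least halves the norm of $P$. Iterating shows that $P=R\bmod1$ for a real polynomial $R$ of degree at most $d$ with $\|R\|_2\le2\sqrt{\eta_0}$. Its top coefficients are $\pm2^d\widehat R(U)$, which proves (b).

For (a), let $E(H)$ be the least mean square distance to a polynomial. We first show that, for suitable constants $\eta$ and $C_0$,

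$$E(H)\le\eta\quad\Longrightarrow\quad E(H)\le C_0\,\mathrm{Rej}_d(H).\tag{4}$$

Subtract a nearest polynomial and let $F$ be the lift of the remainder. If $A=\mathbf T$, optimality forces $F^{\le d}=0$. If $A$ is finite, $F$ is supported on a set of measure at most $|A|^2\eta$. Hypercontractivity and Hölder then give $\|F^{\le d}\|_2^2\le3^d|A|\sqrt\eta\,\|F\|_2^2$. In both cases (3) implies (4).

Now induct on $d$. The case $d=0$ is the spectral gap of $N_\tau$, applied to $e(H)$. For $d\ge1$ we show, by induction on $n$, that $\mathrm{Rej}_d(H)\le\delta_0$ implies $E(H)\le C_0\mathrm{Rej}_d(H)$. This suffices, and it is trivial for $n=0$.

Let $H_0,H_1$ be the restrictions of the last variable. Shrinking a block does not increase rejection, by monotonicity of box norms. Deleting coordinate $n$ from the blocks thus shows that some $H_b$ has $\mathrm{Rej}_d(H_b)\le\delta_0$. So $H_b$ is within $C_0\delta_0$ of a polynomial $P$.

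Next condition on $n\in B_{d+1}$, and shrink that block to $\{n\}$. This gives $\mathrm{Rej}_{d-1}(H_1-H_0)\le2\delta_0/\tau$. So $H_1-H_0$ is within $O(\delta_0)$ of a polynomial $P'$ of degree at most $d-1$. Hence $H$ is within $O(\delta_0)$ of $P+(x_n-b)P'$. For small $\delta_0$ this is at most $\eta$, and (4) completes the induction.

For (c), choose a closed subgroup of $A$ of small diameter whose quotient is a finite product of closed subgroups of $\mathbf T$. Apply (a) to each factor, and lift the coefficients to $A$. □

The second theorem assumes only that the test passes locally, on a stable set. To state a preparatory lemma, fix $d\ge1$ and consider internal arrays $\gamma=(\gamma_U)_{|U|=d}$ with entries in $\mathbf T$. For a random set $V$ of rate $s$, put

$$\|\gamma\|_V^2=\sum_{U\subset V}|\gamma_U|^2,\qquad\Lambda_s(\gamma)=\mathbf E\exp(-\|\gamma\|_V^2).$$

Call $\gamma$ *small* if $\Lambda_s(\gamma)>0$ for some $s>0$. For example, $\gamma$ is small if its sum of squares becomes finite after finitely many coordinates are deleted.

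**Lemma 10.** *An array is small exactly when $\|\gamma\|_V\to0$ in probability as $s\to0$. In particular, the small arrays form a group.*

*Proof.* Split $V$ randomly into $r$ parts. Then $\|\gamma\|_V^2$ is at least the sum of the corresponding quantities for the parts. Fact A3 gives $\Lambda_s\le\Lambda_{s/r}^r$. Let $r\to\infty$. The converse is immediate. □

**Theorem 11.** *For every compact group $A$, every $d$ and every $\epsilon$, there is $\delta$ with the following property. Suppose $H:X\to A$ satisfies $\langle|\partial H|\rangle_x^{d+1}\le\delta$ on a stable set $S$ of positive measure. Then some internal polynomial $P$ of degree at most $d$ satisfies $\mathbf E[\,|H-P|\mid\mathcal S]\le\epsilon$ on a stable subset of $S$ of positive measure.*

*Proof.* As in Theorem 9(c), we may assume $A\le\mathbf T$, treating the factors successively and shrinking $S$ each time. Write $r_d(H)(x)=\langle\omega(\partial H)\rangle_x^{d+1}$, for $d\ge-1$. It is enough to prove the following statement and iterate it.

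*If $\delta$ is small and $r_d(H)\le\delta$ on $S$, then some $P$ of degree at most $d$ has $r_{d-1}(H-P)=O(\delta)$ on a subset of $S$ of positive measure.*

The implied constants depend only on $A$ and $d$. For $d=0$ we have $r_0(H)=1-|\mathbf E[e(H)\mid\mathcal S]|^2$, and a constant from a finite net of $A$ works. Assume $d\ge1$. Take $H$ and $S$ internal, and make the choices below at each finite level.

**Step 1: polynomials on subcubes.** Let $T$ have small rate $t$. Let $P_{x,T}$ be a polynomial nearest to $H$ on the subcube through $x$ with free coordinates $T$, chosen to depend only on that subcube. Let $c(x,T)$ be its array of degree-$d$ coefficients.

By Lemma 7(c), the rejection of the even-box test on this subcube tends in probability to $r_d(H)(x)$ as $t\to0$. By Theorem 9(a), the mean square error of $P_{x,T}$ is therefore $O(\delta)$, with probability $1-o(1)$ given $x\in S$.

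Take an independent copy $T'$ of $T$. Say that $T,T'$ *agree at $x$* if $\|c(x,T)-c(x,T')\|_{T\cap T'}^2\le1$. Resampling $x$ on $T\cap T'$ preserves both polynomials, and changes membership in $S$ with probability $o(1)$. So, given $x\in S$, the mean square difference of the polynomials on their common subcube has expectation $O(\delta)$ for small $t$. By Theorem 9(b), disagreement has probability $O(\delta)$.

Call $(x,T)$ *good* if:

- $x\in S$, and at least half of its subcube lies in $S$;
- the mean square error on the subcube is $O(\delta)$;
- $\Pr_{T'}[T,T'\text{ disagree at }x]\le1/10$.

For small $\delta$ we can fix $t$ so that 90% of the pairs with $x\in S$ are good. Let $G$ be the set of $x$ for which $\Pr_T[(x,T)\text{ is good}]\ge1/2$. Then $\mu(G)>0$.

**Step 2: one array for each point.** For each $d$-set $U$, consider the distribution of $c_U(x,T')$ given $U\subset T'$. Let $\gamma_U(x)\in A$ be the center of a smallest closed ball having mass at least $0.7$. We claim that

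$$c(x,T)-\gamma(x)|_T\ \text{ is small whenever }(x,T)\text{ is good.}\tag{5}$$

Put $p=t^d$. Call $U\subset T$ *exceptional* if the probability of disagreement given $U\subset T'$ exceeds $1/5$. For disjoint sets $U$, the centered and normalized indicators of $U\subset T'$ are orthonormal. Each exceptional one has inner product at least $\sqrt p/10$ with the indicator of disagreement. By Bessel's inequality there are at most $100/p$ disjoint exceptional sets. So some $100d/p$ coordinates meet all of them.

Now put

$$v_U=\mathbf E\big[\,|c_U(x,T)-c_U(x,T')|^2\,\mathbf 1_{\rm agree}\mid U\subset T'\big].$$

Then $\sum_{U\subset T}v_U\le1/p$. If $U$ is not exceptional, the ball of radius $\sqrt{10v_U}$ around $c_U(x,T)$ has mass at least $0.7$. It meets the ball defining $\gamma_U(x)$, which is no larger. Thus $|c_U(x,T)-\gamma_U(x)|^2\le40v_U$, and (5) follows.

**Step 3: a popular array.** Let $x'$ be $x$ resampled on $T$. By Cauchy–Schwarz, with positive probability both points lie in $G$ and both pairs $(x,T),(x',T)$ are good. They share a subcube, so $(\gamma(x)-\gamma(x'))|_T$ is then small.

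Given $x,x'$, the set $T$ contains the coordinates independently, each with probability at least $t/2$. Averaging $\Lambda_s$ of the restricted array over $T$ thus gives at most $\Lambda_{st/2}(\gamma(x)-\gamma(x'))$. Hence

$$p_0=\Pr[x,x'\in G\text{ and }\gamma(x)-\gamma(x')\text{ is small}]>0.$$

We claim that this event also has positive probability for independent points. We use small-set expansion to pass from correlated to independent points, an idea from the direct product tests of Bhangale, Khot and Minzer [BKM24].

Hash arrays to one bit as follows. Choose $V$ of rate $s$, independent fair bits $\sigma_U,\sigma'_U$, and a uniform $\theta\in\mathbf T$. Put $\ell(\gamma)=\sum_{U\subset V}(\sigma_U-\sigma'_U)\gamma_U$, and record which half of $\mathbf T$ contains $\ell(\gamma)+\theta$. Two arrays with difference $\gamma$ are separated with probability $2\mathbf E|\ell(\gamma)|$.

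If $\gamma$ is small, this tends to zero with $s$. Otherwise

$$0\le\mathbf E\,e(\ell(\gamma))=\mathbf E\prod_{U\subset V}\cos^2(\pi\gamma_U)\le\Lambda_s(\gamma)=0,$$

so the separation probability is at least $1/\pi$ for every $s$.

Fix $\zeta>0$. Choose $s$ so that, with probability at least $p_0/2$, the correlated points lie in $G$ and their arrays have separation probability at most $\zeta$. Color $G$ by $J$ independent hashes, with color classes $G_c$. By Fact A1 and Jensen's inequality, for some $\kappa=\kappa(t)\in(0,1]$,

$$\sum_c\Pr[x,x'\in G_c]\le\sum_c\mu(G_c)^{1+\kappa}\le\Big(\sum_c\mu(G_c)^2\Big)^\kappa.$$

If the claim failed, averaging over the hashes would give $(p_0/2)(1-\zeta)^J\le(1-1/\pi)^{\kappa J}$. This is false for small $\zeta$ and large $J$.

By Fubini, there is an array $\gamma^*$ such that $\gamma(x)-\gamma^*$ is small on a subset of $G$ of positive measure.

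**Step 4: lowering the degree.** Let $P=\sum_U\gamma_U^*\prod_{j\in U}x_j$. By (5), there is a positive-measure family of subcubes, arising from good pairs, on which $Q=P_{x,T}-P$ has a small top array.

For a $d$-box in such a subcube,

$$\partial(Q\circ M)=\pm\sum_UQ_U\prod_{j\in U}(b_j-a_j),$$

where $U$ ranges over transversals of the blocks. The multipliers are orthogonal, so Lemma 10 shows that this tends to zero in probability with the rates. Since $H-P-Q$ has mean square $O(\delta)$, the limiting rejection of $H-P$ on $d$-boxes is $O(\delta)$.

By Lemma 7(c), the average of $r_{d-1}(H-P)$ over these subcubes is $O(\delta)$. Each lies at least half in $S$, which proves the statement. □

### 5.2 Maps into nilspaces.

The facts we need about nilspaces are in Fact A5. An *$i$-step morphism* on $X$ is the limit of a sequence of cubes $\psi_m\in C^{n_m}(W)$ in a fixed $i$-step compact nilspace $W$.

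**Corollary 12.** *For every such $W$ and every $\epsilon$, there is $\delta$ with the following property. Suppose $\varphi:X\to W$ satisfies $\langle\mathrm{dist}(\,\cdot\,,C^{i+1}(W))\rangle_x^{i+1}\le\delta$ on a stable set $S$ of positive measure. Then some morphism $\psi$ satisfies $\mathbf E[d(\varphi,\psi)\mid\mathcal S]\le\epsilon$ on a stable subset of $S$ of positive measure.*

*Proof.* Induct on $i$, the case $i=0$ being trivial. Let $A$ be the top structure group. By induction, the image of $\varphi$ in $W/A$ is as close as we wish to a morphism, on a stable $S_1\subset S$ of positive measure. Lift that morphism to a morphism $\psi_0$ into $W$.

Choose $H(x)\in A$ minimizing $d(\varphi(x),\psi_0(x)+H(x))$. By compactness, this distance is small in conditional mean on $S_1$. If $c$ is an $(i+1)$-cube, then $c+h$ is a cube exactly when $\partial h=0$. Compactness therefore makes $\langle|\partial H|\rangle_x^{i+1}$ small on $S_1$ as well. Take $P$ from Theorem 11 and set $\psi=\psi_0+P$. □

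## 6 The Structure of General Functions

Let $\mathcal A_i$ be the $\sigma$-algebra generated by $\mathcal S$ and all $i$-step morphisms. Thus $\mathcal S=\mathcal A_0\subset\mathcal A_1\subset\cdots$. Let $\mathcal A_\infty$ be their join. We first show that these algebras account for all correlations on boxes. We then describe them one group at a time, and use that description to prove realization and transfer.

### 6.1 Relating box norms and morphisms.

**Theorem 13.** *If $g$ is bounded and $\mathbf E[g\mid\mathcal A_i]=0$, then $g$ is $(i+1)$-uniform.*

**Lemma 14.** *Suppose the local laws of $\Theta$ form a cubic coupling for almost every $x$. Let $g,h$ be continuous real functions on its range such that, for almost every $x$,*

$$h(c(0))=\mathbf E\Big[\prod_{v\ne0}g(c(v))\ \Big|\ c(0)\Big]\quad\text{under }\lambda_x^{i+1}.\tag{6}$$

*Then $h(\Theta)$ is $\mathcal A_i$-measurable.*

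*Proof.* Otherwise there are $\eta>0$ and a stable set $S$ of positive measure on which the conditional mean square of $h(\Theta)-\mathbf E[h(\Theta)\mid\mathcal A_i]$, given $\mathcal S$, exceeds $\eta$.

Choose $x_0$ satisfying the hypotheses such that $\lambda_{x_0}^{i+1}$ lies in the support of the distribution of $\lambda_x^{i+1}$ for $x\in S$. Fact A6 gives a nilspace $W$ and a map $\gamma$, with $h$ a function of $\gamma$ almost everywhere for $\lambda_{x_0}^0$. Fix a continuous $\Phi:W\to\mathbf R$ with $\int(h-\Phi\circ\gamma)^2\,d\lambda_{x_0}^0<\eta/10$.

Approximate $\gamma$ in measure by a finite-valued $\gamma'$ whose discontinuities are $\lambda_{x_0}^0$-null. Bounded almost everywhere continuous functions have integrals that are continuous at $\lambda^{i+1}_{x_0}$. So, for any $\delta$, we can arrange two bounds on a stable subset of $S$ of positive measure. First, $\gamma'(\Theta)$ satisfies the hypothesis of Corollary 12. Second, $h(\Theta)-\Phi(\gamma'(\Theta))$ has conditional mean square below $\eta/5$.

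For small enough $\delta$, the corollary gives a morphism $\psi$ such that $h(\Theta)-\Phi(\psi)$ has conditional mean square below $\eta$ on a stable subset of $S$ of positive measure. This contradicts the optimality of conditional expectation. □

The local laws of a given observable need not form a cubic coupling. We obtain one by reserving some coordinates and recording many assignments to them. A *rate-$r$ restriction* overwrites a random set of rate $r$ by fixed random bits. We regard the result as a function on $X$.

**Lemma 15.** *Let $g$ be bounded and real, and let $D$ be its dual function on $(i+1)$-boxes. For $0<r<1$, almost every rate-$r$ restriction of $D$ is $\mathcal A_i$-measurable.*

*Proof.* Split the reserved set $R$ into blocks $R_1,R_2,\dots$ of rates $r_l=r2^{-l}$, and choose uniform strings $z,z'$. For a finitely supported binary sequence $w$, obtain $x^w$ from $x$ by writing $z'$ on the blocks with $w_l=1$ and $z$ on the rest of $R$. Put

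$$\Theta(x)=(g(x^w),D(x^w))_w.$$

We check the hypotheses of Lemma 14 for almost every choice of the blocks and strings.

Averaged over these choices, a $k$-box for $\Theta$, restricted to $w\in\{0,1\}^L$, is a $(k+L)$-box for $(g,D)$. Its rates are $(1-r)t_1,\dots,(1-r)t_k,r_1,\dots,r_L$. In particular, Lemma 7(b) shows that $D(x^0)$ is almost surely the dual function of $g(x^0)$. This gives (6) for these two coordinates. Consistency and ergodicity come from Lemma 7(c).

It remains to prove conditional independence. The two opposite faces of $\lambda_x^k$ define a Markov operator $\Pi_k$ on $L^2(\lambda_x^{k-1})$. It satisfies $0\le\Pi_k\le I$, since opposite faces of a box are conditionally i.i.d. We claim that it is an orthogonal projection.

Let $\Psi$ be a finite combination of products of continuous functions of the coordinates with $w\in\{0,1\}^L$. Let $\sigma_l$ flip $w_l$. For $J>L$, let $\bar\Psi$ be the average of $\Psi\circ\sigma_l$ over $J<l\le2J$. Then

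$$0\le\langle\Psi,\Pi_k\Psi\rangle-\|\Pi_k\Psi\|^2\le\langle\Psi,\Pi_k\Psi\rangle-2\langle\bar\Psi,\Pi_k\Psi\rangle+\|\bar\Psi\|^2.$$

Average the right side over all choices and over $x$. The diagonal terms of $\|\bar\Psi\|^2$ contribute $O(1/J)$. Every other term is a small-rate limit of $q(\cdot,\tau)$ from Lemma 7(a), with $\tau$ equal to $(1-r)t_k$, to $(1-r)t_k+r_l$, or to $r_l+r_{l'}$. By that lemma the terms cancel as $J\to\infty$. A countable dense set of $\Psi$ now gives $\Pi_k^2=\Pi_k$ almost surely.

Finally, let $\Psi$ be a function on the face $\{v_1=0,v_k=1\}$. Its conditional expectation on $\{v_k=0\}$ has squared norm $\langle\Psi,\Pi_k\Psi\rangle$. Its conditional expectation on $\{v_1=v_k=0\}$ has squared norm $\langle\Psi,\Pi_{k-1}\Psi\rangle$. These numbers are equal by consistency, so the conditional expectations coincide. This is the required conditional independence. □

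*Proof of Theorem 13.* We may take $g$ real. Let $D$ be its dual function and put $D'=D-\mathbf E[D\mid\mathcal A_i]$. Restrictions of morphisms are morphisms, and almost all restrictions of a stable function are stable. Together with Lemma 15, this shows that almost all restrictions of $D'$ are $\mathcal A_i$-measurable.

In the box norm of $D'$ at small rates, fix the blocks and $b$. Every factor with $v\ne0$ is then a restriction of $D'$, as a function of $a$. Their product is orthogonal to the remaining factor $D'(a)$. So $D'$ is $(i+1)$-uniform.

By (1) and Lemma 7(b), $\mathbf E[D'D]=0$. Hence $D'=0$, and $\mathbf E[gD]=0$. But $\mathbf E[gD]$ is the supremum of $\mathbf E\|g\|_B^{2^{i+1}}$ over all rates. □

For a random $k$-box, let $\mathcal B_i$ be generated by the $\mathcal A_i$-measurable functions at all its vertices.

**Lemma 16.** *Let $g$ be $i$-uniform, let $v$ be a vertex, and let $I\subset[k]$ with $1\le|I|\le i$. Then $g(M(v))$ is orthogonal to $\Psi\prod_{u:u_I\ne v_I}h_u(M(u))$, for all bounded $h_u$ and all bounded $\mathcal B_{i-1}$-measurable $\Psi$.*

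*Proof.* By density, take $\Psi$ to be a product of stable functions and continuous functions of $(i-1)$-step morphisms at the vertices. Choose $i$ disjoint random sub-blocks of rate $s$. Put each inside some $B_j$ with $j\in I$, and use every such $j$. Let $\xi_1,\dots,\xi_i$ be the values of $M(v)$ on them, and fix all other randomness.

Every factor at a vertex with $u_I\ne v_I$ ignores some $\xi_l$. Each stable factor ignores all of them, up to an $L^2$ error tending to zero with $s$.

For a remaining morphism factor, consider the $i$-cube obtained by replacing subsets of the $\xi_l$ with zeros. By Fact A5, its value at the original point is a continuous function of its other values, each of which ignores some $\xi_l$. By Stone–Weierstrass, the factor is uniformly approximated by a finite sum of products of functions that each ignore some $\xi_l$. The approximation does not depend on $s$. Apply (1) and let $s\to0$. □

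Thus a bounded function is $i$-uniform *if and only if* its conditional expectation on $\mathcal A_{i-1}$ is zero. Moreover,

$$\mathbf E\Big[\prod_{|v|\le i}g_v(M(v))\ \Big|\ \mathcal B_{i-1}\Big]=\prod_{|v|\le i}\mathbf E[g_v\mid\mathcal A_{i-1}](M(v)).\tag{7}$$

To see this, replace the factors by their conditional expectations in order of decreasing $|v|$. Take $I$ to be the support of $v$, or $\{1\}$ for $v=0$. By symmetry, the version of (7) with one factor holds at every vertex. Letting $i\to\infty$ gives

$$\mathbf E\Big[\prod_vg_v(M(v))\ \Big|\ \mathcal B_\infty\Big]=\prod_v\mathbf E[g_v\mid\mathcal A_\infty](M(v)).\tag{8}$$

### 6.2 Towers.

For $i\ge1$, an observable $\alpha$ with values in a compact group has *type $i$* if there are an $\mathcal A_{i-1}$-measurable observable $\Theta$ and a continuous function $\rho$, defined on a closed set of configurations, such that

$$\partial(\alpha\circ M)=\rho(\Theta\circ M)\quad\text{almost surely, for every random }(i+1)\text{-box}.\tag{9}$$

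The $\mathbf T$-valued functions of type $i$ form a group $\mathcal G_i$. It contains the divisible group $\mathcal D_i$ of all $\mathcal A_{i-1}$-measurable $\mathbf T$-valued functions.

**Lemma 17.** *The group $\mathcal G_i$ generates $\mathcal A_i$. If $F\in\mathcal G_i\setminus\mathcal D_i$, then $e(F)$ is $i$-uniform.*

*Proof.* By (9), the value of $e(F)$ at one vertex is a product of functions at the other vertices and a $\mathcal B_{i-1}$-measurable factor. By Lemma 16, $e(F)$ is orthogonal to all $(i+1)$-uniform functions. So it is $\mathcal A_i$-measurable.

Conversely, let $\psi$ be an $i$-step morphism into $W$, with top group $A$. A Borel section of $W\to W/A$ writes $\psi=\Theta+\alpha$, where $\Theta$ is $\mathcal A_{i-1}$-measurable and $\alpha$ is $A$-valued. For a configuration $c$ that projects to a cube of $W/A$, define $\rho(c)=\partial h$, where $c+h$ is any cube. This is well defined by Fact A5. Its graph is closed, so it is continuous. Hence every character of $\alpha$ belongs to $\mathcal G_i$.

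For the last assertion, put $h=|\mathbf E[e(F)\mid\mathcal A_{i-1}]|$. On an even $(i+1)$-box, (7) and (9) give

$$h(M(\mathbf 1))=\prod_{v\ne\mathbf 1}h(M(v))\le h(M(0)).$$

The points $M(\mathbf 1)$ and $M(0)$ are independent, so $h$ is constant. The equality forces that constant to be 0 or 1. If it is 1, then $F\in\mathcal D_i$. □

**Definition 18.** A *tower* is a sequence $Y=(Y_0,\alpha_1,\alpha_2,\dots)$ in which $Y_0$ is a countable regular family and each $\alpha_i$ takes values in a compact group $A_i$. We require that:

1. every nontrivial character of $A_i$, composed with $\alpha_i$, is $i$-uniform;
2. $\alpha_i$ satisfies (9) with some $\rho_i$, and with $\Theta_i$ a Borel function of $Y_{<i}=(Y_0,\alpha_1,\dots,\alpha_{i-1})$.

Its *data* are the index sets and degrees in $Y_0$, together with the $A_i,\Theta_i,\rho_i$. A tower $(Z_0,\beta_1,\dots)$ *extends* $Y$ if $Z_0\supset Y_0$ and each $\alpha_i$ is the image of $\beta_i$ under a continuous surjective homomorphism.

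By Lemma 17 and induction, $Y_{<i}$ is $\mathcal A_{i-1}$-measurable.

**Lemma 19.** *(a) Given a tower and countably many $\mathcal A_\infty$-measurable observables, there is an extension $Z$ of which they are all Borel functions. Those that are $\mathcal A_i$-measurable can be made functions of $Z_{\le i}$.*

*(b) In a tower, given $Y_{<i}\circ M$, the map $\alpha_i\circ M$ is Haar distributed on a coset of the polynomials of degree at most $i$. The law of a tower, or of an initial segment, is determined by its data.*

*Proof.* (a) The characters of $\alpha_i$ form a subgroup of $\mathcal G_i$ meeting $\mathcal D_i$ trivially. Since $\mathcal D_i$ is divisible, this subgroup lies in a complement $\Gamma_i^*$ of $\mathcal D_i$. Extend $Y_0$ using Lemma 8(a).

The extended family and $\Gamma_1^*,\dots,\Gamma_i^*$ generate $\mathcal A_i$. Each observable depends on countably many generators. Each member of $\Gamma_i^*$ needs countably many lower generators for its relation (9). Closing under these requirements gives a countable family $Z_0$ and countable subgroups $\Gamma_i\le\Gamma_i^*$. Define $\beta_i(x)$ in the compact dual of $\Gamma_i$ to be the evaluation map $F\mapsto F(x)$.

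(b) Apply (7) to characters. The values $\alpha_i(M(v))$ with $|v|\le i$ are independent Haar variables, independent of $Y_{<i}\circ M$. Equation (9), on the faces of the box, determines the remaining values. Induct, starting from Lemma 8(b). □

### 6.3 Two theorems about limits.

Let $\mathrm{Supp}_n(\Theta)$ be the support of the distribution of $\Theta\circ M$ for an even $n$-box. It is a compact set of maps on the finite cube $\{0,1\}^n$, and it depends only on the law of $\Theta$. For finite-valued $\Theta$, we call its elements the *possible patterns*.

**Theorem 20.** *Every observable $\Theta$ is almost everywhere the limit of maps $c_m\in\mathrm{Supp}_{n_m}(\Theta)$.*

*Proof.* We must show that the mean distance from $\Theta_m$ to the support tends to zero. By partitioning the range into small cells, it suffices to treat a finite-valued observable $u$. Given $\eta>0$, we show for most $m$ that $u_m$ is $O(\eta)$-close to a possible pattern.

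**Case 1: $u$ is stable.** Write $u$ as a function of a countable regular family. Its members are independent. Let $Z$ list the first $L$ of them. Let $\xi$ be a uniform shift, in a small ball, of the real coordinates of $Z$.

Define $p(z,w)$ to be the probability that $u\ne w$ when $Z=z+\xi$ and the other generators are sampled afresh. This function is bounded and continuous. Take $L$ large and then the ball small. Martingale convergence and continuity of translation give $\mathbf E\,p(Z,u)\le\eta$.

The entries of $Z_m$ are literals and polynomials of the appropriate degrees. By Lemma 8(b), $Z_m$ lies in the support of $Z$ on an even $n_m$-box. Condition that configuration to be very close to $Z_m$, add the constant $\xi$, and sample the configurations of the other generators independently.

The resulting distribution is absolutely continuous with respect to the true one. So it almost surely gives a possible pattern of $u$. Its expected distance from $u_m$ is at most $3\eta$ for most $m$.

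**Case 2: $u$ is $\mathcal A_i$-measurable.** We induct on $i$. By Lemma 19, write $u=u(Y,\alpha)$, where $Y$ lists the levels below $i$ of a tower and $\alpha$ is level $i$. Let $\Theta(Y),\rho$ be as in (9). Note that $\alpha$ is Haar distributed and independent of $Y$.

Let $\xi$ be uniform in a neighborhood of zero, and put

$$p(y,a,w)=\Pr_\xi[u(y,a+\xi)\ne w].$$

For a small neighborhood, $\mathbf E\,p(Y,\alpha,u)\le\eta$. The functions $p(y,\cdot,w)$ are equicontinuous. Choose $\delta\le\eta$ so that moving $a$ by $\delta$ changes $p$ by at most $\eta$. Let $\delta'$ be much smaller.

By Arzelà–Ascoli, there is a finite Borel partition $\theta$ of the range of $Y$ such that $p(y,\cdot,\cdot)$ varies by at most $\eta$ on each cell. Refine it so that the cells at the vertices of an $(i+1)$-cube determine $\rho$ to within $\delta'$, wherever $\rho$ is defined. Let $\theta_m$ represent $\theta(Y)$. By induction, for most $m$ there is a possible pattern $\vartheta$ that is $\delta'$-close to $\theta_m$.

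Draw a configuration $(y,a)$ of $(Y,\alpha)$ on an even $n_m$-box, conditioned on $\theta(y)=\vartheta$. Almost surely it satisfies (9) along every injective projection from $\{0,1\}^{i+1}$. The observable $\alpha$ satisfies the same relation on $X$. Therefore, for most $m$ and an even $(i+1)$-box $M'$ in $\{0,1\}^{n_m}$,

$$\mathbf E_{M'}\big|\partial((\alpha_m-a)\circ M')\big|=O(\delta').$$

By Theorem 9(c), some polynomial $P$ of degree at most $i$ has $\mathbf E_x|\alpha_m-a-P|<\delta^2$. By separability, one $P$ works for a set of configurations of positive probability.

Translation by $P$ preserves the unconditioned distribution, by Lemma 19(b). So with positive probability, $\theta(y)=\vartheta$ and $\mathbf E_x|\alpha_m-a|<\delta^2$. On this event,

$$\mathbf E_x\,p(y(x),a(x),u_m(x))=O(\eta).$$

Condition on the event and add the constant $\xi$ to $a$. This again gives an absolutely continuous distribution, and hence a possible pattern within $O(\eta)$ of $u_m$.

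**Case 3: $u$ is $\mathcal A_\infty$-measurable.** Choose $i$ and an $\mathcal A_i$-measurable $u'$ with $\Pr[u\ne u']\le\eta^2$. Let $b$ indicate the set where $\Pr[u\ne u'\mid\mathcal A_i]>\eta$. Its measure is at most $\eta$.

Condition on a possible pattern of $(u',b)$ that is $\eta$-close to $(u'_m,b_m)$. By the one-vertex form of (7), at each vertex with $b=0$ we have $u=u'$ with conditional probability at least $1-\eta$. The expected distance from $u_m$ is thus $O(\eta)$.

**Case 4: general $u$.** Let $\theta(x)$ be the set of values $w$ with $\Pr[u=w\mid\mathcal A_\infty](x)>0$. Then $u(x)\in\theta(x)$ almost everywhere. By Case 3, choose a possible pattern $\vartheta$ close to $\theta_m$. By (8), every pointwise selection from $\vartheta$ is a possible pattern of $u$. Select $u_m(x)$ wherever it is allowed. □

**Theorem 21.** *Let $f$ on $X$ and $f',g'$ on $X'$ be finite-valued, with $f\sim f'$. Then there is $g$ on $X$ with $(f,g)\sim(f',g')$.*

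*Proof.* Choose a tower $Y$ on $X$ such that $\Pr[f=w\mid\mathcal A_\infty]=p_w(Y)$ for Borel functions $p_w$.

**Step 1: a common cube.** By Lemma 5(b), $f\circ L_k$ and $f'\circ L_k$ have the same distribution. Couple $(Y,f)\circ L_k$ and $(f',g')\circ L_k$ so that these components coincide.

By Lemma 6, the box statistics of the two resulting functions converge in probability to the original laws as $k\to\infty$. With probability tending to 1, each literal of $Y_0$ remains a literal. By Lemma 8(b), each degree-$d$ member of $Y_0$ becomes a polynomial whose level-$d$ coefficients are i.i.d. Gaussians carrying $1-o(1)$ of the variance. So Lemma 8(c) applies to it.

Choose outcomes satisfying these countably many asymptotic requirements, and take their ultraproduct. After replacing $X'$ by this limit cube, we may assume that it carries $Y'$ with $(Y',f')\sim(Y,f)$ and with $Y'_0$ regular.

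The two conditions of Definition 18 depend only on the law, so $Y'$ is a tower with the same data as $Y$. Also $\mathbf 1[f'=w]-p_w(Y')$ is $i$-uniform for all $i$, because its counterpart on $X$ is. Therefore $\Pr[f'=w\mid\mathcal A_\infty]=p_w(Y')$.

Extend $Y'$ to a tower $Z'=(Z'_0,\beta'_1,\dots)$ such that

$$\Pr[f'=w,\ g'=z\mid\mathcal A_\infty]=p_{w,z}(Z').$$

**Step 2: copying the extension.** We build on $X$ an extension $Z$ of $Y$ with the same data, and the same quotient maps, as $Z'$. For $Z_0$, add new coordinates and independent Gaussian polynomials, using Lemma 8(c).

Suppose $Z_{<i}$ has been built. Let $\Theta,\rho$ be the data for $\beta'_i$. By Lemma 19(b), $(Z_{<i},\alpha_i)\sim(Z'_{<i},\alpha'_i)$. Theorem 20 thus represents $(\Theta(Z_{<i}),\alpha_i)$ by elements of

$$\mathrm{Supp}_{n_m}\big(\Theta(Z'_{<i}),\alpha'_i\big).$$

By compactness, this set is the image of $\mathrm{Supp}_{n_m}(\Theta(Z'_{<i}),\beta'_i)$. Lift the representatives, and let $\beta^0$ be the limit of their second components.

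Then $\beta^0$ lifts $\alpha_i$. It also satisfies (9). Indeed, (9) is a closed condition, so it holds throughout the support along every injective projection, and random boxes in $X$ are almost surely injective.

Let $K$ be the kernel of the quotient map at level $i$. Put $\beta_i=\beta^0+P$, where $P$ has degree at most $i$ and independent Haar coefficients in $K$. This preserves (9) and the lifting property.

A character trivial on $K$ factors through $\alpha_i$, so it already satisfies condition 1 of Definition 18. Consider any other character. For every injective $i$-box, $\partial(P\circ M)$ is Haar distributed on $K$. So the $2^i$-th power of the box norm of this character of $\beta_i$ has mean zero over $P$. Being nonnegative, it vanishes almost surely. There are countably many characters, and rational rates suffice, so some $P$ works for all of them.

This builds $Z$, and $Z\sim Z'$ by Lemma 19(b).

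**Step 3: the remaining randomness.** We have $\sum_zp_{w,z}(Z)=p_w(Y)$, since this holds on $X'$. Using internal representatives, choose independently for each $x$ the value $g(x)=z$ with probability

$$p_{f(x),z}(Z(x))\big/p_{f(x)}(Y(x)).$$

The denominator is positive almost everywhere. The vertices of two independent random boxes are almost surely all distinct. So each box statistic of $(f,g)$ has variance zero over this choice. By (8), its value for the pattern $(w_v,z_v)_v$ is

$$\mathbf E\prod_vp_{w_v,z_v}(Z(M(v))).$$

The same formula, with $Z'$, gives the statistic of $(f',g')$. Choose $g$ for which equality holds at all rational rates, and apply Lemma 5(a). □

## 7 An Estimator for Testable Natural Properties

### 7.1 Returning to finite cubes.

Laws describe proper samples. A tester may also use improper ones, for instance by querying both $x$ and its complement $\bar x$. We handle these by folding. For a coordinate $j$, written last, define

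$$f^{[j]}(x)=\big(f(x,0),\ f(\bar x,1)\big),\qquad x\in\{0,1\}^{n-1}.$$

This is a bijection onto the $\Sigma^2$-valued functions, and its inverse does not increase distances. It has three further properties.

1. *Every statistic of $f$ is a fixed linear function of finitely many proper statistics of $f^{[j]}$.* Condition on column $j$ being $c$, and complement the rows with $c_r=1$. The other columns now have distribution $\nu$ shifted by $c$, which is proper.

2. *For proper $\nu$ and typical $j$, the statistics of $f$ determine $\mathrm{stat}_\nu(f^{[j]})$ up to $o(1)$.* Indeed, this is the distribution of $(f(x^r),f(\bar x^r))_r$ conditioned on column $j$ being zero. By Bessel's inequality, the conditioning changes any probability by at most $1/(n\nu(0))$ in mean square over $j$.

3. *If $M$ is a projection, then $f^{[j]}\circ M$ is the fold of a minor of $f$.* Substitute a new variable $y$ for $x_j$, and substitute $b\oplus y$ for each coordinate that $M$ fixes to $b$.

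Suppose $\Delta(f_m,f'_m)\to0$ and both dimensions tend to infinity. By property 2 and Lemma 5, we can choose coordinates so that the folded functions have limits with the same law.

*Proof of Theorem 3.* Take counterexamples $f_m,f'_m,g'_m$ with $\Delta(f_m,f'_m)\to0$ and $n_m\to\infty$. Pad the primed functions so that their dimensions also tend to infinity, and fold as above. Theorem 21 transfers the fold of $g'$. Unfold representatives of the result to obtain $g_m$. By property 1, $\Delta((f_m,g_m),(f'_m,g'_m))$ tends to zero along the ultrafilter. This is a contradiction. □

*Proof of Theorem 4.* Take counterexamples $f_m$, with $f'_m\in\mathcal F$, and again pad and fold. By Theorem 20, for most $m$ the fold of $f_m$ is $\epsilon$-close to a possible pattern of the common law.

Fix such an $m$. The pattern has positive limiting probability, so it is a projection of the fold of $f'_{m'}$ for most $m'$. By property 3, $f_m$ is $\epsilon$-close to a minor of $f'_{m'}$. Both sequences have the same limiting statistics, so we can also ensure that $\Delta(f_m,f'_{m'})\le\epsilon$. This is a contradiction. □

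**Lemma 22.** *Every testable natural property has an oblivious tester.*

*Proof.* Make the tester nonadaptive by querying its whole decision tree. It now makes some fixed number $q$ of queries. Given $f$ on $n$ variables, pad it to $N$ variables, and randomly permute and negate them before running the tester. Correctness is preserved, since the property is natural.

The $n$ relevant columns of the query matrix are sampled without replacement and then randomly complemented. Up to total variation $n^2/N$, they are i.i.d. from the symmetrized empirical column distribution $\nu$.

The pair consisting of $\nu$ and the acceptance rule lies in a compact space. Take a subsequential weak limit of its distribution as $N\to\infty$. For each fixed $f$ the acceptance probability is continuous in $\nu$. So the limiting tester is correct for every $f$. □

### 7.2 The algorithm.

Say that $\mathcal P$ has *continuous distance* if for every $\epsilon$ there are $\delta,n_0$ such that

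$$\Delta(f,f')\le\delta\quad\Longrightarrow\quad|\mathrm{dist}(f,\mathcal P)-\mathrm{dist}(f',\mathcal P)|\le\epsilon\tag{10}$$

whenever both functions have at least $n_0$ variables. For such a property we use the following algorithm.

**Estimate-Distance** (inputs are $\epsilon>0$ and black-box access to $f$)

1. If $n<n_0$, query all of $f$ and output its distance.
2. Choose $J$ with $2^{-J}\le\delta/2$. For each $j\le J$, estimate $\mathrm{stat}_{\nu_j}(f)$ to total variation $\delta/4$, with overall confidence $2/3$.
3. Choose any $f'$ on at least $n_0$ variables whose first $J$ statistics are within $\delta/4$ of the estimates. Output $\mathrm{dist}(f',\mathcal P)$, or 0 if there is no such $f'$.

The number of queries is independent of $n$, and Step 3 is a finite table. If Step 2 succeeds, then $f'$ exists and $\Delta(f,f')\le\delta$. The output is then correct by (10).

### 7.3 Proving correctness for testable properties.

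*Proof of Theorem 2.* Put $\mathcal P=\{\phi\circ g:g\in\mathcal Q\}$. We show that $\mathcal P$ has continuous distance. Let $\Delta(f_m,f'_m)\to0$, with both dimensions tending to infinity. By symmetry it suffices to prove

$$\mathrm{dist}(f_m,\mathcal P)\le\mathrm{dist}(f'_m,\mathcal P)+o(1).$$

We may assume that $\mathcal Q$ has members on the cube of $f'_m$. Choose $g'_m\in\mathcal Q$ with $\phi\circ g'_m$ nearest to $f'_m$. Theorem 3 gives $g_m$ with $\Delta((f_m,g_m),(f'_m,g'_m))\to0$. The one-query statistic shows that

$$\Pr[f_m\ne\phi\circ g_m]=\mathrm{dist}(f'_m,\mathcal P)+o(1).$$

By Lemma 5(a) and dominated convergence, any fixed oblivious tester accepts $g_m$ and $g'_m$ with probabilities differing by $o(1)$. Applying this to the tester for each accuracy gives $\mathrm{dist}(g_m,\mathcal Q)\to0$. The required inequality follows.

For the last assertion, let $\mathcal Q$ consist of the tuples $(f_1,\dots,f_r)$ with $f_j\in\mathcal P_j$. A tuple that is $\epsilon$-far from $\mathcal Q$ has a component that is $\epsilon/r$-far from its class. Independent samples can be stacked into a single $\nu$-sample. So repeating the testers of Lemma 22 gives an oblivious tester for $\mathcal Q$. □

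*Proof of Theorem 1.* If $\mathcal P$ is testable, Lemma 22 and the preceding proof show that it has continuous distance. It is therefore estimable, and (10) also shows that it is weakly minor-closed. An estimable property is clearly testable.

Finally, suppose $\mathcal P$ is weakly minor-closed. Take $\delta,n_0$ from the definition, for accuracy $\epsilon/3$. Let $\mathcal F$ consist of the members of $\mathcal P$ with at least $n_0$ variables.

Every row of a $\nu$-sample is uniform, so small Hamming distance implies small $\Delta$. Apply Theorem 4 with a sufficiently small accuracy. It gives $\delta'$ such that every $f$ of large dimension within $\Delta$-distance $\delta'$ of $\mathcal F$ is $\epsilon/3$-close to a minor $h$ of some $f''\in\mathcal F$ with $\Delta(h,f'')\le\delta$. Then $\mathrm{dist}(f,\mathcal P)\le2\epsilon/3$.

To test $\mathcal P$, estimate $\inf_{f'\in\mathcal F}\Delta(f,f')$ to within $\delta'/4$ by sampling, and accept if the estimate is at most $\delta'/2$. In bounded dimensions, query the whole function. □

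## A Quoted Theorems about Product Spaces and Nilspaces

### A.1 Product space basics.

**Fact A1 (Hypercontractivity [O'D14]).** *For real $F$ on the cube, $\|F^{\le d}\|_2^2\le3^d\|F\|_{4/3}^2$. If $F$ has degree at most $d$, then $\|F\|_4\le3^{d/2}\|F\|_2$. If $x'$ is obtained by resampling a uniform $x$ at rate at least $t$, then every set $E$ satisfies $\Pr[x,x'\in E]\le\mu(E)^{1+t/(2-t)}$.*

The *maximal correlation* of two random variables is the supremum of the correlations between functions of them.

**Fact A2 ([Wit75]).** *For i.i.d. pairs $(U_j,V_j)$, the maximal correlation of $(U_j)_j$ and $(V_j)_j$ equals that of one pair.*

**Fact A3 (Negative association [JP83]).** *Place each coordinate independently in at most one of $V_1,\dots,V_r$. For nonnegative decreasing set functions $F_l$, we have $\mathbf E\prod_lF_l(V_l)\le\prod_l\mathbf EF_l(V_l)$.*

**Fact A4 ([NP05, PT05, NPR10]).** *Consider finitely many sequences of homogeneous multilinear polynomials of fixed positive degrees in independent uniform signs, with convergent covariances. Suppose their largest influences tend to zero, as do the norms $\|FF^{\mathsf T}\|_{\rm Frob}$ for all nontrivial flattenings $F$ of their coefficient tensors. Then they converge jointly in distribution to the centered Gaussian vector with the limiting covariances.*

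### A.2 Nilspace basics.

**Fact A5 ([ACS10, Can17]).** *An $i$-step compact nilspace is a compact metric space $W$ with closed sets of cubes $C^k(W)\subset W^{\{0,1\}^k}$, and it has the following properties.*

1. *Cubes are preserved by composition with projections.*
2. *Each vertex of an $(i+1)$-cube is a continuous function of the other vertices.*
3. *If $i=0$, then $W$ is a point. If $i\ge1$, a compact abelian group $A$ acts freely and continuously on $W$, and $W/A$ is an $(i-1)$-step compact nilspace. Cubes of $W$ map onto the cubes of $W/A$. The cubes above a given one form a coset of the $A$-valued polynomials of degree at most $i$.*

*An $i$-step nilspace is also $(i+1)$-step.*

A *cubic coupling* on a standard Borel space $K$ is a sequence of probability measures $\lambda^k$ on $K^{\{0,1\}^k}$ satisfying three axioms:

- *Consistency:* the marginal of $\lambda^k$ along an injective projection from $\{0,1\}^l$ is $\lambda^l$.
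- *Ergodicity:* $\lambda^1=\lambda^0\times\lambda^0$.
- *Conditional independence:* for $k\ge2$, the faces $\{v_1=0\}$ and $\{v_k=0\}$ are independent given their intersection.

**Fact A6 ([CS18, Theorem 4.2, with the constructions of Section 3]).** *For every cubic coupling and every $i$, there are an $i$-step compact nilspace $W$ and a measurable map $\gamma:K\to W$ with the following properties. For every $k$, we have $\gamma\circ c\in C^k(W)$ for $\lambda^k$-almost every $c$. For bounded $g_v$, the conditional expectation $\mathbf E[\prod_{v\ne0}g_v(c(v))\mid c(0)]$ under $\lambda^{i+1}$ is almost everywhere a function of $\gamma(c(0))$.*
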